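# Near-Optimal Local Score Pruning for Bayesian DAG Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers for Bayesian network structures repeatedly sum local scores over parent sets. Nikzad et al. (2025) showed that these sums are preserved to within a relative error $\epsilon$ when one discards every set whose score is small compared with the scores of its subsets. In their rule, a subset with $k$ fewer elements has a weight of order $K^{-k}$, where $K$ is the number of candidate parents. We give a randomized rule that meets the same error bound with high probability, discards every set their rule discards, and raises the weights to at least order $K^{-(k+1)/2}$. For bounded indegree, we prove that the resulting threshold is the best possible among all local rules, up to a factor of $O(\log K)$. We also prove that the length of the shortest valid list is NP-hard to approximate.

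## 1 INTRODUCTION

Bayesian structure learning represents uncertainty about a directed acyclic graph (DAG) by a posterior distribution. Under the usual priors, the posterior is proportional to a product of local scores, one for each node and its parent set. Effective Markov chains for this distribution resample whole parent sets (Grzegorczyk and Husmeier, 2008; Su and Borsuk, 2016; Nikzad and Koivisto, 2026). Each such move requires sums over a list of scored parent sets. With $K$ candidate parents and maximum indegree $d$, the list has on the order of $K^d$ entries.

A single sum can be accelerated by visiting the largest scores first (Friedman and Koller, 2003; Niinimäki and Koivisto, 2013). Nikzad et al. (2025) shortened the list itself. Their main theorem states that a certain pruning rule approximately preserves all the needed sums at once. The more recent samplers of Nikzad and Koivisto (2026) rely on the same rule. The rule is *local*: it decides on a set by looking only at the scores of its subsets. How much more can such a rule discard?

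General sparsification theory gives a partial answer. Worst-case bounds for constraint satisfaction problems give no savings here, since the sums correspond to conjunctions, which cannot be sparsified in the worst case (see Brakensiek et al., 2025). *Sensitivity sampling* does apply (Langberg and Schulman, 2010; Rafiey and Yoshida, 2022; Kudla and Živný, 2023). It keeps each term with probability of order $K/\epsilon^2$ times the term's largest share of any sum. We will see that it can be wasteful by a factor of nearly $K$, even when applied after pruning.

In Section 3, we present a rule that improves on both methods. It rounds small scores at random, as has been done with matrix entries (Arora et al., 2006; Achlioptas and McSherry, 2007). Rounding errors partly cancel, so one should control their sum of squares. Our main tool is an inequality that bounds this sum of squares using only local information. The guarantee holds for arbitrary nonnegative scores, with no bound on the indegree.

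In Section 4, we show that the new threshold is nearly optimal *for every pattern of subset scores*. We also show that the threshold of Nikzad et al. is essentially optimal if the kept scores must stay unchanged, so the improvement requires reweighting. Section 5 gives examples in which the list shrinks by polynomial, quasi-polynomial, and exponential factors. All proofs are in the Supplementary Materials.

## 2 PRELIMINARIES

This section fixes the approximation goal and recalls the earlier pruning rule.

### 2.1 Local Scores and Interval Sums

A DAG on $n$ nodes with parent sets $A_1,\dots,A_n$ has posterior probability $P(A)=\prod_i\pi_i(A_i)/Z$. Fix a node $i$, let $V$ be the set of its $K\ge2$ candidate parents, and write $f:2^V\to\mathbb R_{\ge0}$ for $\pi_i$. An indegree bound is expressed by zero scores. The samplers need the *interval sums*
$$f[T,U]:=\sum_{T\subseteq S\subseteq U}f(S),\qquad |T|\le1 .$$

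**Definition 1** ($\epsilon$-close; Nikzad et al., 2025). A function $\tilde f:2^V\to\mathbb R_{\ge0}$ is *$\epsilon$-close* to $f$ if $(1-\epsilon)f[T,U]\le\tilde f[T,U]\le f[T,U]$ whenever $T\subseteq U\subseteq V$ and $|T|\le1$.

We say that $\tilde f$ *keeps* $S$ if $\tilde f(S)>0$, and *discards* $S$ otherwise. For $U=\{u_1,\dots,u_r\}$ we have
$$f[\emptyset,U]=f(\emptyset)+\sum_{i=1}^r f[\{u_i\},\{u_1,\dots,u_i\}].\tag{1}$$
So it suffices to check closeness at the empty set and on the intervals with $|T|=1$.

We write $R+j$ for $R\cup\{j\}$, $S-j$ for $S\setminus\{j\}$, and $t^R$ for $\prod_{u\in R}t_u$. Throughout, $L:=\ln(eK)$.

### 2.2 Previous Rules

For $j\in S$, let
$$\psi(j,S):=\sum_{j\in R\subseteq S}f(R)\,w(R,S),\qquad w(R,S):=(1+1/K)^{|R|-K}K^{|R|-|S|}.$$
The *$\epsilon$-pruning* of $f$ discards each nonempty $S$ such that $f(S)<\epsilon\,\psi(j,S)$ for all $j\in S$, and leaves the other scores as they are. Nikzad et al. (2025, Theorem 1) prove that the result is $\epsilon$-close to $f$.

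The *sensitivity* of a nonempty set with a positive score is
$$\sigma(S):=\max_{j\in S}f(S)/f[\{j\},S].$$
Sensitivity sampling keeps $S$ with probability $\min\{1,CK\sigma(S)/\epsilon^2\}$, for a constant $C\ge1$, and divides each kept score by its probability.

## 3 SCORE ROUNDING

We now replace $\psi$ by a threshold that takes the cancellation of errors into account.

### 3.1 Theory

For a nonnegative set function $g$ and a set $W$, define
$$\Gamma_g(W):=\min_{t\in[1,K]^W}\frac{\sum_{R\subseteq W}g(R)\,t^R}{\prod_{u\in W}\sqrt{2t_u-1}} .$$
To interpret the ratio, imagine that each element $u$ has $t_u$ interchangeable copies. The numerator is then the total score. The denominator is roughly the square root of the number of copies of $W$, which is the rate at which independent errors accumulate.

For distinct $j,v\in V$ and $R\subseteq V-j-v$, put
$$g_{jv}(R):=\frac{f(R+j)}{K}+\frac{f(R+j+v)}{(|R|+1)L}.$$
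For $|S|\ge2$, taking minima over distinct $j,v\in S$, let
$$\gamma(S):=\min_{j,v}\Gamma_{g_{jv}}(S-j-v),\qquad \alpha(S):=\min_{j,v}g_{jv}[\emptyset,S-j-v].$$
Both quantities depend only on $K$ and the scores of subsets of $S$, and both are positive if $f(S)>0$. Setting $t=(1,\dots,1)$ shows that $\gamma(S)\le\alpha(S)$.

**Definition 2** ($\epsilon$-rounding). Let $0<\epsilon\le1/2$, let $z\ge1$ be a confidence parameter, and put $\delta:=\epsilon/(400z)$. The *$\epsilon$-rounding* of $f$ is the random function $\tilde f$ returned by the following algorithm.

**Algorithm R**

- **R1** Compute the $\epsilon$-pruning $f'$ of $f$.
- **R2** For each $S$ with $f'(S)>0$, put $p(S):=1$ if $|S|\le1$, and otherwise
$$p(S):=\min\left\{1,\ \frac{K\sigma(S)}{\delta^2},\ \max\left\{\frac{f(S)}{\delta\alpha(S)},\ \frac{f(S)^2}{\delta^2\gamma(S)^2}\right\}\right\}.\tag{2}$$
Here $\sigma$, $\alpha$, and $\gamma$ are computed from the original $f$.
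- **R3** Independently for each such $S$, put $\hat f(S):=f(S)/p(S)$ with probability $p(S)$. Set all other values of $\hat f$ to $0$.
- **R4** Return $\tilde f:=(1-\epsilon/10)\hat f$.

The last entry in (2) is the new one. The middle entry ensures that, for fixed $z$, the rule never loses more than a constant factor to sensitivity sampling.

**Theorem 1** (Suppl. A.3). *For every $f:2^V\to\mathbb R_{\ge0}$, the $\epsilon$-rounding of $f$ has the following properties.*

*(i) It is $\epsilon$-close to $f$ with probability at least $1-K^{-z}$.*

*(ii) It always discards every set that the $\epsilon$-pruning discards.*

*(iii) It keeps any other set $S$ with $|S|\ge2$ with probability at most $400z\,f(S)/(\epsilon\gamma(S))$, where*
$$\gamma(S)\ \ge\ \frac1{|S|}\min_{j\in S}\sum_{j\in R\subseteq S}f(R)\,(2K)^{-(|S|-|R|+1)/2}.\tag{3}$$

Thus the exponent $|S|-|R|$ in $\psi$ becomes $(|S|-|R|+1)/2$. The threshold $\gamma$ can be larger still, because all terms in its definition share the same vector $t$.

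The guarantee extends to the posterior. Assume $V$ consists of all $n-1$ other nodes and $\pi_i(\emptyset)>0$ for all $i$. Let $0<\epsilon\le1$, and apply $(\epsilon/n)$-rounding independently at every node. Denote the resulting posterior by $\tilde P$ and its normalizing constant by $\tilde Z$.

**Theorem 2** (Suppl. A.4).

*(i) With probability at least $1-nK^{-z}$, we have $(1-\epsilon)Z\le\tilde Z\le Z$, and the posterior probability of every arc changes by a factor between $1-\epsilon$ and $1/(1-\epsilon)$.*

*(ii) For every fixed set $\Phi$ of DAGs, $\mathbb E\,|\tilde P(\Phi)-P(\Phi)|\le\epsilon$.*

By (ii), a DAG obtained by first rounding and then sampling from $\tilde P$ has a distribution within total variation distance $\epsilon$ of $P$. For a *fixed* outcome of the rounding, the total variation distance need not be small, whereas it is small for pruning (Nikzad et al., 2025, Theorem 2).

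### 3.2 Practice

Evaluating $\psi$, $\sigma$, and $\alpha$ at $S$ takes $2^{|S|}\mathrm{poly}(|S|)$ operations. The closed form (3) costs the same. It can be used in place of $\gamma$, since the proofs of Theorems 1(i) and 2 remain valid for any positive underestimate of $\gamma$.

The full threshold is not much more expensive. Substitute $t_u=e^{y_u}$ in the ratio defining $\Gamma_g(W)$ and take the logarithm. The result is convex in $y\in[0,\ln K]^W$, because the numerator gives a log-sum-exp function and $\ln(2e^y-1)$ is concave. Its partial derivatives lie in $[-1,1/2]$. Projected gradient descent therefore finds the minimum to within $\ln2$ in $O(|W|^2\log^2K)$ steps.

Halving the ratio found gives an estimate in $[\gamma(S)/2,\gamma(S)]$, which increases $p(S)$ by a factor of at most $4$. In total, rounding takes $2^{|S|}\mathrm{poly}(|S|,\log K)$ arithmetic operations per listed set.

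## 4 LIMITS OF PRUNING

We next ask whether another rule, local or not, could do substantially better.

### 4.1 Local Rules

**Definition 3** (local rule). Fix $K$ and $\epsilon$. Consider a possibly randomized map $f\mapsto\tilde f$ that keeps only sets with $f(S)>0$. It is a *local rule* if the probability of discarding a set $S$ is determined by the scores of the subsets of $S$, up to renaming the elements.

The definition allows dependent decisions, and it allows the kept sets to be reweighted in any way, using all of $f$. Pruning, sensitivity sampling, and rounding are local rules.

**Theorem 3** (Suppl. B.1). *Suppose a local rule returns, for every input, an $\epsilon$-close function with probability at least $1-\eta$. Let $f$ be arbitrary, and let $S$ satisfy $s:=|S|\ge2$ and $f(S)>0$.*

*(i) The rule discards $S$ with probability at most*
$$\eta+(12\sqrt s)^sL\cdot\frac{\epsilon\gamma(S)}{f(S)}.$$

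*(ii) If the rule never changes a kept score, it discards $S$ with probability at most*
$$\eta+e(2s)^{s-1}\cdot\frac{\epsilon\min_{j\in S}\psi(j,S)}{f(S)}.$$

For bounded $s$, Theorems 1 and 3 locate the threshold to within a logarithmic factor. If $f(S)$ is well below $\epsilon\gamma(S)$, rounding almost always discards $S$. If $f(S)$ is well above $\epsilon\gamma(S)\log K$, every reliable local rule almost always keeps $S$.

### 4.2 Arbitrary Rules

Let $\mathrm{opt}_\epsilon(f)$ be the least number of sets kept by any function that is $\epsilon$-close to $f$. Brakensiek et al. (2025) propose characterizing such instance-wise optima for constraint satisfaction problems. In our setting, even a rough estimate is intractable.

**Theorem 4** (Suppl. B.2). *Fix an integer $d\ge4$, a rational $\epsilon\in(0,1/2]$, and $\eta\in(0,1)$. For functions $f$ that vanish on sets of more than $d$ elements, it is NP-hard to approximate $\mathrm{opt}_\epsilon(f)$ to within a factor of $K^{d-3-\eta}$.*

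For comparison, keeping the whole list achieves a factor of $O(K^d)$.

## 5 COMPARISON TO OTHER RULES

Three examples illustrate the effect on the length of the list. We take $z=1$.

**Proposition 5** (Suppl. C).

*(i) Let $f(S)=1$ for $|S|\le2$, $f(S)=1/K$ for $|S|=3$, and $f(S)=0$ otherwise. Let $\epsilon\le1/4$. Pruning, sensitivity sampling, and their composition keep all $\Theta(K^3)$ listed sets. Rounding keeps $O(\epsilon^{-2}K^2\log^2K)$ sets in expectation.*

*(ii) Let $f(S)=K^{-|S|}$ and $\epsilon=1/K$. Any $\epsilon$-close function obtained by discarding alone keeps $K^{\Omega(\log K/\log\log K)}$ sets. Rounding keeps $O(K^4)$ sets in expectation.*

*(iii) Let $f(S)=1$ for all $S$. Any $\epsilon$-close function obtained by discarding alone keeps at least $(1-\epsilon)2^K$ sets. Rounding keeps $O(\epsilon^{-2}K(3/2)^K)$ sets in expectation, and $\mathrm{opt}_\epsilon(f)\ge(1-\epsilon)(3/2)^K$.*

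The gain in (i) is due to the new threshold. The scores in (ii) and (iii) are those of a sparse and a uniform structure prior in the absence of data. There the middle entry of (2) already gives the stated bounds.

## 6 CONCLUDING REMARKS

We have determined when a local rule can discard a parent set while preserving all interval sums, up to a factor of $\log K$ and a factor depending only on the size of the set. We do not claim that the probabilities (2) are optimal far below the threshold. Moreover, the lower bounds range over all nonnegative score functions, so a rule tailored to a particular score, such as BDeu, might do better.

Our study is theoretical. We have not optimized the constant $400$ or measured the savings on data, and the effect of rounded lists on the mixing of a Markov chain remains to be studied. Like the complete pruning of Nikzad et al., rounding scores all possible parent sets first. Avoiding that step with a proven guarantee would require additional structure in the scores.

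---

# Supplementary Materials

## A GUARANTEES FOR SCORE ROUNDING

We first show that pruning leaves part of the permitted error unused. We then prove the sum-of-squares inequality and derive Theorems 1 and 2.

### A.1 The Error Left Unused by Pruning

The following lemma refines the double counting of Nikzad et al. (2025).

**Lemma 6.** *For $\epsilon\le1/2$, the $\epsilon$-pruning $f'$ is $0.8\epsilon$-close to $f$.*

*Proof.* Fix $j\in U\subseteq V$. Put $F:=f[\{j\},U]$ and $D:=F-f'[\{j\},U]$. Every discarded set $S\ni j$ has $f(S)\le\epsilon\psi(j,S)$, so
$$D\le\epsilon\sum_{j\in R\subseteq U}f(R)\sum_{\substack{R\subseteq S\subseteq U\\ S\text{ discarded}}}w(R,S).$$
By the binomial theorem, $\sum_{R\subseteq S\subseteq U}w(R,S)=(1+1/K)^{|U|-K}\le1$. If $R$ is kept, the inner sum omits the term $w(R,R)\ge1/e$. Therefore $D\le\epsilon\big((1-1/e)(F-D)+D\big)$, which gives
$$D\le\frac{1-1/e}{1-\epsilon/e}\,\epsilon F\le0.8\,\epsilon F.$$
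The case $T=\emptyset$ follows from (1). ∎

### A.2 A Sum-of-Squares Inequality

**Lemma 7.** *If $|X|\le K$ and $g:2^X\to\mathbb R_{\ge0}$, then*
$$\sum_{W\subseteq X}\Gamma_g(W)^2\le2\,g[\emptyset,X]^2 .$$

*Proof.* Let $c:=2K/(2K-1)$. Bernoulli's inequality gives $c^K\le2$. So it suffices to prove the bound with $c^{|X|}$ in place of $2$. We do this by induction on $|X|$, keeping $K$ fixed. For $X=\emptyset$, both sides equal $g(\emptyset)^2$.

Let $X=X'+u$ with $u\notin X'$, and put
$$x:=\sum_{R\subseteq X'}g(R),\qquad y:=\sum_{R\subseteq X'}g(R+u).$$
For $\tau\in[1,K]$, define
$$h(R):=\frac{g(R)+\tau g(R+u)}{\sqrt{2\tau-1}},\qquad R\subseteq X'.$$
Fixing $t_u=\tau$ in the minimum shows that $\Gamma_g(W+u)\le\Gamma_h(W)$ for all $W\subseteq X'$. Applying the induction hypothesis to $h$ and to the restriction of $g$, we get
$$\sum_{W\subseteq X}\Gamma_g(W)^2\le c^{|X'|}\left(x^2+\frac{(x+\tau y)^2}{2\tau-1}\right).$$

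If $Ky>x+y$, choose $\tau=(x+y)/y$. The expression in parentheses is then $x^2+y(2x+y)=(x+y)^2$.

Otherwise choose $\tau=K$. Now $K^2y^2\le2Ky(x+y)$, and the expression is
$$\frac{2Kx(x+y)+K^2y^2}{2K-1}\le c\,(x+y)^2 .$$
Since $x+y=g[\emptyset,X]$, the induction is complete. ∎

### A.3 Proof of Theorem 1

Claim (ii) holds by step R1. The probability bound in (iii) is trivial if $f(S)>\delta\gamma(S)$. Otherwise it follows from (2) and $\alpha\ge\gamma$.

For (3), fix $j,v$ and let $W=S-j-v$. On $[1,K]$ we have $t/\sqrt{2t-1}\ge1$ and $1/\sqrt{2t-1}\ge(2K)^{-1/2}$. Hence
$$\Gamma_{g_{jv}}(W)\ge\sum_{R\subseteq W}g_{jv}(R)\,(2K)^{-(|W|-|R|)/2}.$$
Consider a subset of $S$ that contains $j$ and misses $k$ elements of $S$. On the right, its score has the coefficient $2(2K)^{-(k+1)/2}$ if the subset misses $v$, and at least $(2K)^{-k/2}/(|S|L)$ if it contains $v$. Since $L\le\sqrt{2K}$, we obtain (3).

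It remains to prove (i). We bound the error through the variances at individual elements, in the spirit of the row and column bounds of Gittens and Tropp (2009) for matrices. We use Bernstein's inequality in the following form. If independent centered variables $X_i$ satisfy $|X_i|\le M$ and have total variance at most $\nu$, then
$$\Pr\Big(\Big|\sum_iX_i\Big|>\sqrt{2\nu x}+\tfrac23Mx\Big)\le2e^{-x}\qquad\text{for all }x>0.\tag{4}$$

Put $X_S:=\hat f(S)-f'(S)$. These variables are independent and centered. They vanish unless $f'(S)>0$ and $p(S)<1$. Say that such a set is of *type I* if $p(S)$ equals the last entry in (2), and of *type II* otherwise. For both types, $|X_S|\le f(S)/p(S)$ and $\mathbb EX_S^2\le f(S)^2/p(S)$. In particular,
$$|X_S|\le\delta\alpha(S),\qquad\mathbb EX_S^2\le\delta^2\gamma(S)^2\qquad\text{for $S$ of type I}.\tag{5}$$

**Step 1: a budget for each element.** Consider $j\in U\subseteq V$ and let $F:=f[\{j\},U]$. For $v\in U-j$, define
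$$\mu_v:=\sum_{\{j,v\}\subseteq S\subseteq U}\frac{f(S)}{|S|-1},\qquad b_v:=\frac FK+\frac{\mu_v}L .$$
Then $\sum_v\mu_v\le F$ and $g_{jv}[\emptyset,U-j-v]\le b_v$. The definitions of $\alpha$ and $\gamma$, together with Lemma 7 for $X=U-j-v$, give
$$\max_{\{j,v\}\subseteq S\subseteq U}\alpha(S)\le b_v,\qquad\sum_{\{j,v\}\subseteq S\subseteq U}\gamma(S)^2\le2b_v^2 .\tag{6}$$

**Step 2: one event for all intervals.** Let $m<K$ be a power of two, including $m=1$. A *shell of order $m$* is specified by $j\in A\subsetneq B\subseteq V$ with $|A|=m$ and $|B|\le2m$. It consists of the type I sets $S$ with $j\in S\subseteq B$ and $S\not\subseteq A$. Writing $\ell_m:=\ln(eK/m)$, the number of shells of order $m$ is at most
$$m\binom Km\sum_{i\le m}\binom Ki\le m\,e^{2m\ell_m}.$$

Apply (4) to each shell with $x=4zm\ell_m$, using the shell's own total variance $\nu$ and its own least almost-sure bound $M$. The function $m\ell_m$ is increasing on $[1,K]$, so $m\ell_m\ge L$. Also $m\ell_m\ge m$. The probability that some shell exceeds its bound is therefore at most
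$$\sum_m2m\,e^{-2zm\ell_m}\le e^{-zL}\sum_{m\ge1}2m\,e^{-m}\le\frac2e\,K^{-z}.$$
Assume from now on that no shell does.

**Step 3: splitting an interval into shells.** Take any $j\in U\subseteq V$ and use the notation of Step 1. List $U-j$ as $v_1,\dots,v_r$ in nonincreasing order of $\mu_v$. For each power of two $m\le r$, take the shell with
$$A=\{j,v_1,\dots,v_{m-1}\},\qquad B=\{j,v_1,\dots,v_{\min\{r,2m-1\}}\}.$$
These shells partition the type I sets of the interval.

Every set in the shell of order $m$ contains one of the at most $m$ elements of $B\setminus A$. Each of these elements has a budget of at most $b_{v_m}$. By (5) and (6), this shell has $M\le\delta b_{v_m}$ and $\nu\le2m\delta^2b_{v_m}^2$. The absolute value of its sum is thus at most
$$4\delta mb_{v_m}\sqrt{z\ell_m}+\tfrac83\delta zm\ell_mb_{v_m}\le\tfrac{20}3\,z\delta\,m\ell_m\,b_{v_m}.$$

We sum this bound over the powers of two $m\le r$. As $x\ln(e/x)$ is increasing on $(0,1]$,
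$$\sum_m\frac{m\ell_m}K\le\sum_{i\ge0}2^{-i}(1+i\ln2)=2+2\ln2 .$$
As $\ell_m\le L$ and the $\mu_{v_i}$ are nonincreasing,
$$\sum_m\frac{m\ell_m\mu_{v_m}}L\le\sum_mm\,\mu_{v_m}\le2\sum_v\mu_v\le2F .$$
So the type I sets contribute an error of at most $\frac{20}3(4+2\ln2)z\delta F\le36z\delta F$.

**Step 4: sets of type II.** This step is the usual analysis of sensitivity sampling. A type II set with $j\in S\subseteq U$ has $\sigma(S)\ge f(S)/F$, and hence $f(S)/p(S)\le\delta^2F/K$. So (4) applies to these sets with
$$M=\delta^2F/K,\qquad\nu=\delta^2F^2/K.\tag{7}$$
Taking $x=4zK$ bounds their error by $\sqrt{8z}\,\delta F+\frac83z\delta^2F\le3z\delta F$. There are $K2^{K-1}$ pairs $(j,U)$. The bound fails for one of them with probability at most
$$K2^Ke^{-4zK}\le e^{-2zK}\le e^{-2}K^{-z}.$$

**Step 5: conclusion.** Since $2/e+e^{-2}<1$, with probability at least $1-K^{-z}$ all pairs $(j,U)$ satisfy
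$$\big|\hat f[\{j\},U]-f'[\{j\},U]\big|\le39z\delta F\le\epsilon F/10 .$$
By Lemma 6, $(1-0.9\epsilon)F\le\hat f[\{j\},U]\le(1+0.1\epsilon)F$. Multiplying by $1-0.1\epsilon$ gives $(1-\epsilon)F\le\tilde f[\{j\},U]\le F$. Finally, $\tilde f(\emptyset)=(1-0.1\epsilon)f(\emptyset)$, so (1) covers the case $T=\emptyset$. ∎

### A.4 Proof of Theorem 2

Fix an acyclic choice of parent sets for all nodes other than $i$. The parent sets of $i$ that complete it to a DAG are exactly the subsets of the set $U$ of non-descendants of $i$. Hence
$$Z=\sum_Uc_U\,\pi_i[\emptyset,U],\tag{8}$$
with coefficients $c_U\ge0$ that do not depend on $\pi_i$. The total score of the DAGs containing an arc $j\to i'$ has the same form, except that $\pi_i[\{j\},U]$ replaces $\pi_i[\emptyset,U]$ when $i=i'$.

With probability at least $1-nK^{-z}$, all $n$ roundings are $(\epsilon/n)$-close. Replace the score functions by their roundings one at a time. Each replacement multiplies each of the above totals by a factor in $[1-\epsilon/n,1]$. Since $(1-\epsilon/n)^n\ge1-\epsilon$, claim (i) follows.

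For (ii), mark the quantities after step R1 with a prime and those after step R3 with a hat. Step R4 does not affect the posterior, so $\tilde P=\hat P$. The distribution $P'$ is $P$ conditioned on an event of probability $Z'/Z$. Lemma 6 and the replacement argument give $Z'\ge(1-0.8\epsilon)Z$, and so
$$|P'(\Phi)-P(\Phi)|\le0.8\epsilon.\tag{9}$$

Next we bound the variance of $\hat Z$. Consider a single node, for which now $\delta\le\epsilon/(400n)$. By (5)–(7) and $\sum_vb_v\le2F$,
$$\operatorname{Var}\hat f[\{j\},U]\le2\delta^2\sum_vb_v^2+\delta^2F^2\le9\delta^2F^2 .$$
The intervals in (1) are disjoint, so their errors are independent. It follows that
$$\operatorname{Var}\hat f[\emptyset,U]\le9\delta^2f[\emptyset,U]^2\le36\delta^2f'[\emptyset,U]^2 .$$
Minkowski's inequality now gives, for any fixed $c_U\ge0$,
$$\mathbb E\Big(\sum_Uc_U\hat f[\emptyset,U]\Big)^2\le(1+36\delta^2)\Big(\sum_Uc_Uf'[\emptyset,U]\Big)^2 .$$
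Apply this to (8) for one node at a time, conditioning on the other nodes. We get $\mathbb E\hat Z^2\le(1+36\delta^2)^nZ'^2$. As $\mathbb E\hat Z=Z'$,
$$\operatorname{Var}\hat Z\le72n\delta^2Z'^2\le(\epsilon Z'/40)^2 .$$

Write $\hat\pi(A):=\prod_i\hat\pi_i(A_i)$ and $Y:=\sum_A\big(\mathbf 1_\Phi(A)-P'(\Phi)\big)\hat\pi(A)$. Then $\mathbb EY=0$. Any two variables $\hat\pi(A)$ have nonnegative covariance, because at each node their factors are either identical or independent. The coefficients in $Y$ lie in $[-1,1]$, so $\operatorname{Var}Y\le\operatorname{Var}\hat Z$.

Since $\hat P(\Phi)-P'(\Phi)=Y/\hat Z\in[-1,1]$, we have
$$Z'\,|\hat P(\Phi)-P'(\Phi)|\le|Y|+|\hat Z-Z'|.$$
Taking expectations gives $\mathbb E|\hat P(\Phi)-P'(\Phi)|\le\epsilon/20$. Together with (9), this proves (ii). ∎

## B LOWER BOUNDS

### B.1 Proof of Theorem 3

We construct an input containing many copies of $S$ and bound the fraction of copies that an $\epsilon$-close function can discard.

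Put $M:=\lfloor K/s\rfloor\ge K/(2s)$. Given $j\in S$ and integers $1\le m_u\le M$ for $u\in S-j$, choose disjoint parts $V_u\subseteq V$ with $V_j=\{j\}$ and $|V_u|=m_u$. For $R\subseteq S$, a *copy* of $R$ consists of one element from each $V_u$ with $u\in R$. Let $f^*$ equal $f(R)$ on the copies of $R$, and let it vanish on all other sets.

By locality, on input $f^*$ the rule discards each copy of $S$ with the same probability $q$ with which it discards $S$ on input $f$. Suppose every $\epsilon$-close output discards at most a fraction $\beta$ of these copies. Taking the expectation of the discarded fraction then gives $q\le\eta+\beta$. It remains to choose the parts and find $\beta$.

**Claim (i).** Let $j$, $v$, and $t$ attain the minimum defining $\gamma(S)$. Put $W:=S-j-v$ and $k:=s-2$. Choose $m_v:=M$ and $m_u:=\min\{\lfloor t_u\rfloor,M\}$ for $u\in W$. Then $t_u/(2s)\le m_u\le t_u$ for $u\in W$. With $\Lambda:=\prod_{u\in W}m_u$, there are $M\Lambda$ copies of $S$.

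Since $M\le K/(|R|+1)$ for every $R\subseteq W$, the sum $F:=f^*[\{j\},V]$ satisfies
$$
\begin{aligned}
F&=\sum_{R\subseteq W}\big(f(R+j)+Mf(R+j+v)\big)\,m^R\\
&\le KL\sum_{R\subseteq W}g_{jv}(R)\,t^R\ \le\ KL\,\gamma(S)\,(4s)^{k/2}\sqrt\Lambda .
\end{aligned}\tag{10}
$$

Let $\tilde f$ be an $\epsilon$-close output, and put $\Delta:=f^*-\tilde f$. This function vanishes outside the copies of subsets of $S$, and $|\Delta[\{j\},U]|\le\epsilon F$ for all $U$. We follow the classical proof of the mixed-norm inequality for multilinear forms (Littlewood, 1930; Bohnenblust and Hille, 1931).

Assign a sign $y_x\in\{\pm1\}$ to each element $x$ of the parts other than $V_j$. For $\tau\in\{\pm1\}^{S-j}$, let
$$U_\tau:=\{j\}\cup\bigcup_{u\in S-j}\{x\in V_u:y_x=\tau_u\}.$$
Then, with $S^*$ ranging over the copies of $S$,
$$Q(y):=\sum_{S^*}\Delta(S^*)\prod_{x\in S^*-j}y_x=\sum_\tau\Big(\prod_u\tau_u\Big)\Delta[\{j\},U_\tau].$$
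Indeed, a copy of $S$ is contained in exactly one $U_\tau$, and the terms of a set that misses a part $V_u$ cancel when $\tau_u$ is flipped. Hence $|Q(y)|\le2^{s-1}\epsilon F$ for all $y$.

Write $Q=\sum_{x\in V_v}y_xQ_x$. Each $Q_x$ is a multilinear polynomial of degree at most $k$ in the signs of the parts indexed by $W$. Choosing $y_x$ to match the sign of $Q_x$ shows that, for every choice of the other signs,
$$\sum_{x\in V_v}|Q_x|\le2^{s-1}\epsilon F.\tag{11}$$

Let those signs be independent and uniform. Bonami's lemma (O'Donnell, 2014, Ch. 9) states that a polynomial of degree at most $k$ in such signs satisfies $\mathbb EQ_x^4\le9^k(\mathbb EQ_x^2)^2$. By Hölder's inequality, $\mathbb E|Q_x|\ge3^{-k}(\mathbb EQ_x^2)^{1/2}$.

Suppose $D_x$ of the $\Lambda$ copies of $S$ containing $x$ are discarded. Each of them contributes a coefficient $f(S)$ to $Q_x$. Therefore
$$(\mathbb EQ_x^2)^{1/2}\ge f(S)\sqrt{D_x}\ge f(S)D_x/\sqrt\Lambda .$$
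Taking expectations in (11), and using (10) and $K/M\le2s$, we obtain
$$\frac{\sum_xD_x}{M\Lambda}\le\frac{3^k2^{s-1}\epsilon F}{f(S)M\sqrt\Lambda}\le4s\,(12\sqrt s)^kL\,\frac{\epsilon\gamma(S)}{f(S)}\le(12\sqrt s)^sL\,\frac{\epsilon\gamma(S)}{f(S)} .$$

**Claim (ii).** Take any $j\in S$ and put $m_u:=M$ for all $u\in S-j$. If the kept scores are unchanged, the discarded copies of $S$ have a total score of at most $\epsilon f^*[\{j\},V]$. Their fraction is thus at most
$$\frac{\epsilon}{f(S)}\sum_{j\in R\subseteq S}f(R)M^{|R|-s}\le e(2s)^{s-1}\frac{\epsilon\,\psi(j,S)}{f(S)}.\qquad∎$$

### B.2 Proof of Theorem 4

For every fixed $\theta\in(0,1/2)$, it is NP-hard to distinguish $K$-vertex graphs with independence number at most $K^\theta$ from those with independence number at least $K^{1-\theta}$ (Håstad, 1999; Zuckerman, 2007). Choose a rational $\theta<\eta/d^2$. Given a graph on $V$, with $K$ sufficiently large, put $a:=\lceil K^\theta\rceil$ and $\omega:=\epsilon a^{1-d}$, and define
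$$f(S):=\begin{cases}1&\text{if }|S|\le1,\\ K^d&\text{if $|S|=3$ and $S$ contains an edge},\\ \omega&\text{if }|S|=d,\\0&\text{otherwise.}\end{cases}$$

Suppose first that the independence number is at most $a$. Discard all sets of size $d$, and consider an interval $[\{j\},U]$. If $U-j$ contains an edge, the exact sum is at least $K^d$ and the loss is at most $\omega K^{d-1}\le\epsilon K^d$. Otherwise $|U-j|\le a$, so the exact sum is at least $1$ and the loss is at most $\omega a^{d-1}=\epsilon$. By (1), the result is $\epsilon$-close to $f$. Hence $\mathrm{opt}_\epsilon(f)\le K^3$.

Suppose instead that there is an independent set $I$ with $|I|\ge K^{1-\theta}$, and let $\tilde f$ be any $\epsilon$-close function. Every $R\subseteq I$ with $|R|<d$ has $\tilde f(R)\le f[\emptyset,R]\le d$. Put $r:=\lceil3d^{d+2}/\omega\rceil=O(K^{\theta(d-1)})$, which is at most $|I|$ for large $K$.

For an $r$-element set $U\subseteq I$, the sets of size less than $d$ contribute at most $d^2r^{d-1}$ to $\tilde f[\emptyset,U]$. On the other hand,
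$$\tilde f[\emptyset,U]\ge\frac\omega2\binom rd\ge\frac\omega2\Big(\frac rd\Big)^d>d^2r^{d-1}.$$
So every such $U$ contains a kept set of size at least $d$. One kept set of that size lies in at most a fraction $(r/|I|)^d$ of the sets $U$. Therefore
$$\mathrm{opt}_\epsilon(f)\ge(|I|/r)^d=\Omega(K^{d-\theta d^2}).$$
For large $K$, the two cases differ by a factor exceeding $K^{d-3-\eta}$. ∎

## C PROOF OF PROPOSITION 5

**(i)** Pairs have $\psi(j,S)\le2$ and $\sigma(S)=1/2$. Triples have $\psi(j,S)\le K^{-2}+3/K\le4/K$ and $\sigma(S)\ge1/(4K)$. As $\epsilon\le1/4$, neither pruning nor sensitivity sampling discards a listed set.

For rounding, note that $g_{jv}(\emptyset)\ge1/L$. Every triple therefore has $\alpha(S)\ge1/L$ and $\gamma(S)\ge1/(L\sqrt{2K})$. So $p(S)\le2L^2/(\delta^2K)$, and the bound follows.

**(ii)** Here $\sigma(S)=(K+1)^{1-|S|}$, and these values sum to at most $e(K+1)$. By (2), rounding keeps $O(K^2/\epsilon^2)=O(K^4)$ sets in expectation.

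The total score is at most $e$, so discarding alone may remove a score of at most $e/K$. The sets of size $k$ have total score $\binom KkK^{-k}\ge k^{-k}$. Take the largest $k$ with $k^k\le K/(2e)$, so that $k=\Theta(\log K/\log\log K)$. At least half of the $\binom Kk=K^{\Omega(k)}$ sets of this size must be kept.

**(iii)** The bound for discarding alone follows from the interval $[\emptyset,V]$. Since $\sigma(S)=2^{1-|S|}$, the sensitivities sum to at most $2(3/2)^K$. This gives the bound for rounding.

Finally, let $\tilde f$ be any $\epsilon$-close function, and let $U$ be a uniformly random subset of $V$. We have $\tilde f(S)\le f[\emptyset,S]=2^{|S|}$, so the number of kept sets is at least
$$\sum_S2^{-|S|}\tilde f(S)=\mathbb E\,\tilde f[\emptyset,U]\ge(1-\epsilon)\,\mathbb E\,2^{|U|}=(1-\epsilon)(3/2)^K.\qquad∎$$
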